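# Sharp Constants in Expected Fast Rates for Convex Regularized Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the best constant in the $1/n$ rate for the expected sub-optimality of the exact empirical minimizer, with a convex Lipschitz loss and a $\lambda$-strongly convex regularizer on a Hilbert space. For linear prediction with an $L$-Lipschitz loss, features bounded by $B$ and a Poisson$(n)$ number of examples, the worst case is exactly $L^2B^2/(2\lambda n)$, for every $n$. This determines the asymptotic minimax constant at a fixed sample size, and gives an oracle inequality with half the usual constant. We then construct an example showing that without the linear structure the constant asymptotically doubles. For exactly $n$ examples the worst-case constant is $1-(2\pi^2+o(1))/\log^2 n$. For the empirical minimizer in linear prediction with exactly $n$ examples, we prove only that it lies between $1/2$ and $3/4+o(1)$.

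## 1 Introduction

Our subject is the minimization of a regularized stochastic objective

$$F(\mathbf w)=\mathcal L(\mathbf w)+r(\mathbf w),\qquad \mathcal L(\mathbf w)=\mathbb E_\theta[h(\mathbf w;\theta)],\tag{1}$$

using i.i.d. examples $\theta_1,\theta_2,\dots$ and the empirical minimizer

$$\hat{\mathbf w}=\arg\min_{\mathbf w}\hat F(\mathbf w),\qquad \hat F=\hat{\mathcal L}+r,\qquad \hat{\mathcal L}(\mathbf w)=\frac1n\sum_{i=1}^N h(\mathbf w;\theta_i).\tag{2}$$

A *fixed-size sample* has $N=n$. A *Poisson sample* has an independent $N\sim\mathrm{Poisson}(n)$. The latter is the limit of keeping each record of a large data set independently with a small probability. The central case, which includes SVMs, is linear prediction:

$$h(\mathbf w;\theta)=\ell(\langle\mathbf w,\phi(\theta)\rangle;\theta),\tag{3}$$

where $\ell(\cdot;\theta)$ is convex and $L$-Lipschitz and $\|\phi(\theta)\|\le B$.

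Sridharan, Srebro and Shalev-Shwartz [1] proved that a $\lambda$-strongly convex objective of this form converges at rate $1/n$. Integrating their tail bound gives

$$\mathbb E[F(\hat{\mathbf w})-F(\mathbf w^\star)]\le c\,\frac{L^2B^2}{\lambda n}\tag{4}$$

with $c=264$, where $\mathbf w^\star$ minimizes $F$. Stability arguments [2, 3, 4] give much smaller constants, down to $c=1$ for a Poisson sample, and make no use of (3). Estimating a mean already forces $c\ge1/2$. How far can (4) be improved, and does the linear structure assumed in [1] matter at all for the exact minimizer?

We show that it does matter. For linear prediction and a Poisson sample the best constant is exactly $1/2$, so no convex loss is worse than mean estimation, in any dimension. If the scalar prediction in (3) is replaced by a vector, the best constant tends to $1$ under either sampling model.

The first result rests on a geometric fact: two examples cannot each push the other's prediction across the minimum of its loss. For the second, we build a minimizer that has almost no variance and yet reacts to every example as strongly as stability permits. The second-order term $2\pi^2/\log^2n$ measures how nearly these two properties can be combined.

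## 2 Main Results

Throughout, $\mathbf w$ ranges over a separable Hilbert space, all functions are measurable, $\mathbb E|h(0;\theta)|<\infty$, and logarithms are natural.

**Convexity and Lipschitz continuity.** Each $h(\cdot;\theta)$ is convex and $G$-Lipschitz on the whole space. For linear prediction we take $G=LB$.

**Strong convexity.** The regularizer $r$ is proper, lower semicontinuous and $\lambda$-strongly convex. It may equal $+\infty$, so closed convex constraints are allowed.

The *constant* of a problem is $\lambda n\,\mathbb E[F(\hat{\mathbf w})-F(\mathbf w^\star)]/G^2$. Define the generalization gap and the variance by

$$\Gamma=\mathbb E[\mathcal L(\hat{\mathbf w})-\hat{\mathcal L}(\hat{\mathbf w})],\qquad \sigma^2=\mathbb E\|\hat{\mathbf w}-\bar{\mathbf w}\|^2,\qquad \bar{\mathbf w}=\mathbb E\hat{\mathbf w}.$$

In both sampling models $\mathbb E\hat F(\mathbf w^\star)=F(\mathbf w^\star)$ and $\hat F(\mathbf w^\star)\ge\hat F(\hat{\mathbf w})+\frac\lambda2\|\hat{\mathbf w}-\mathbf w^\star\|^2$. Hence

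$$\mathbb E[F(\hat{\mathbf w})-F(\mathbf w^\star)]\le\Gamma-\tfrac\lambda2\sigma^2.\tag{5}$$

**Theorem 1.** *For linear prediction and a Poisson sample with any mean $n>0$,*

$$\Gamma\le\frac{LB\sigma}{\sqrt n}\qquad\text{and}\qquad \mathbb E[F(\hat{\mathbf w})-F(\mathbf w^\star)]\le\frac{L^2B^2}{2\lambda n}.\tag{6}$$

*The second bound is attained by a linear loss. If $\lambda n\ge B^2$, it is also the supremum over distributions for the SVM objective (hinge loss, $L=1$, $r=\frac\lambda2\|\cdot\|^2$).*

Discarding a vanishing fraction of a fixed-size sample produces a Poisson sample with high probability. This gives the optimal constant over all estimators.

**Corollary 2.** *For linear prediction with a fixed-size sample, the minimax expected sub-optimality is $(1+o(1))L^2B^2/(2\lambda n)$. Here the estimator may be randomized and knows $\ell,\phi,r$, and the worst case is over all problems satisfying our assumptions.*

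The constant in Theorem 1 does not extend beyond scalar predictions.

**Theorem 3.** *For a fixed-size sample, the supremum of the constant over all convex $G$-Lipschitz losses, $\lambda$-strongly convex regularizers and distributions is*

$$1-\frac{2\pi^2+o(1)}{\log^2n}.$$

*For a Poisson sample the supremum is at most $1$ and tends to $1$. Both lower bounds hold with $r=\frac\lambda2\|\cdot\|^2$ and $h(\mathbf w;\theta)=G\|\Pi_\theta\mathbf w-\mathbf b_\theta\|$, where $\Pi_\theta$ is an orthogonal projection. The dimension is finite but grows with $n$.*

The separation between scalar and vector predictions also holds for $\hat{\mathbf w}$ at a fixed sample size.

**Proposition 4.** *For linear prediction and a fixed-size sample, the supremum of the constant lies between $1/2$ and $3/4+O(n^{-1/2})$.*

We have not closed this last gap. Theorem 1 cannot hold verbatim at every fixed size. Take $n=\lambda=1$, and let the loss be $w$, $-w$ or $|w|$ with probabilities $3/8$, $3/8$ and $1/4$. Then $F(w)=|w|/4+w^2/2$ and $|\hat w|=1$ with probability $3/4$, so the constant is $9/16$.

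## 3 Oracle Inequalities for SVMs

As in [1], we can compare the unregularized loss of $\hat{\mathbf w}$ with that of a reference predictor.

**Corollary 5.** *Consider linear prediction with $r=\frac\lambda2\|\cdot\|^2$ and a Poisson sample. For every $\mathbf w_o$,*

$$\mathbb E\mathcal L(\hat{\mathbf w})\le\mathcal L(\mathbf w_o)+\frac{\lambda\|\mathbf w_o\|^2}{4}+\frac{L^2B^2}{4\lambda n}.\tag{7}$$

*In particular, if $\|\mathbf w_o\|\le B_{\mathbf w}$ and $\lambda=LB/(B_{\mathbf w}\sqrt n)$, then*

$$\mathbb E\mathcal L(\hat{\mathbf w})\le\mathcal L(\mathbf w_o)+\frac{LBB_{\mathbf w}}{2\sqrt n}.\tag{8}$$

*Proof.* Since $-\lambda\hat{\mathbf w}\in\partial\hat{\mathcal L}(\hat{\mathbf w})$, we have $\hat{\mathcal L}(\hat{\mathbf w})-\hat{\mathcal L}(\mathbf w_o)\le\lambda\langle\hat{\mathbf w},\mathbf w_o-\hat{\mathbf w}\rangle$. Taking expectations and using (6),

$$\mathbb E\mathcal L(\hat{\mathbf w})-\mathcal L(\mathbf w_o)\le\lambda\langle\bar{\mathbf w},\mathbf w_o-\bar{\mathbf w}\rangle+\frac{LB\sigma}{\sqrt n}-\lambda\sigma^2 .$$

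Maximize over $\bar{\mathbf w}$ and $\sigma$. □

The standard guarantee for stochastic gradient descent is $LBB_{\mathbf w}/\sqrt n$ [5, Chapter 14]. Thus (8) certifies a given accuracy with a quarter as many examples on average.

No estimator can replace the $1/2$ in (8) by a universal constant below $1/\sqrt{2e}\approx0.429$. To see this, use the hinge loss, let $\mathbf x$ be uniform on $2n$ orthonormal vectors, and give each vector a fixed label drawn uniformly from $\pm1$. A predictor of norm $\sqrt{2n}$ has zero loss. A test vector is absent from the sample with probability $e^{-1/2}$, and then any prediction has average loss at least $1$.

Linearity is needed here too. The example of Section 4.2 has $\mathbb E\mathcal L(\hat{\mathbf w})-\mathcal L(0)\ge(1-o(1))G^2/(\lambda n)$, asymptotically four times the last term of (7).

## 4 Proofs of Main Results

### 4.1 Linear prediction

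By convexity there is $y(\theta)\in[-\infty,\infty]$ such that $\ell(\cdot;\theta)$ is nonincreasing to the left of $y(\theta)$ and nondecreasing to its right. We take $y(\theta)=\inf\{z:\ell'_+(z;\theta)\ge0\}$ and define

$$s_\theta(\mathbf w)=\operatorname{sign}\big(\langle\mathbf w,\phi(\theta)\rangle-y(\theta)\big).$$

**Lemma 6.** *Let $A$ be proper, lower semicontinuous and strongly convex. Let $\mathbf w_0,\mathbf w_1,\mathbf w_2$ minimize $A$, $A+h(\cdot;\theta)$ and $A+h(\cdot;\theta')$, respectively. Suppose none of the signs below is zero. Then:*

*(a) $h(\mathbf w_0;\theta)-h(\mathbf w_1;\theta)\le L\,s_\theta(\mathbf w_0)\langle\phi(\theta),\mathbf w_0-\mathbf w_1\rangle$.*

*(b) $s_\theta(\mathbf w_2)=s_\theta(\mathbf w_0)$ or $s_{\theta'}(\mathbf w_1)=s_{\theta'}(\mathbf w_0)$.*

*Proof.* Write $z_j=\langle\mathbf w_j,\phi(\theta)\rangle$ and $y=y(\theta)$. By symmetry assume $z_0>y$. Within its domain, $A$ strictly decreases along every segment directed towards $\mathbf w_0$.

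If $z_1>z_0$, then $\mathbf w_0$ is strictly better than $\mathbf w_1$ for $A+h(\cdot;\theta)$. If $z_1<y$, the same is true of the point between $\mathbf w_1$ and $\mathbf w_0$ whose prediction is $y$. Hence $y\le z_1\le z_0$, and (a) follows from the Lipschitz property.

Now suppose $s_\theta(\mathbf w_2)\ne s_\theta(\mathbf w_0)$, so that $z_2<y\le z_1\le z_0$. Some $\mathbf v\ne\mathbf w_2$ on the segment from $\mathbf w_2$ to $\mathbf w_0$ has prediction $z_1$. It has the same loss on $\theta$ as $\mathbf w_1$, so

$$A(\mathbf w_1)\le A(\mathbf v)<A(\mathbf w_2).$$

In the same way, $s_{\theta'}(\mathbf w_1)\ne s_{\theta'}(\mathbf w_0)$ implies $A(\mathbf w_2)<A(\mathbf w_1)$. These cannot both hold. □

*Proof of Theorem 1.* In proving the first inequality of (6), we may assume that $\mathbb P_\theta(s_\theta(\mathbf w)=0)=0$ for every $\mathbf w$. Indeed, attach to each example an independent $\tau$, uniform on $[-1,1]$, and use the loss $\ell(z-\epsilon\tau;\theta)$. This changes $\hat F$ uniformly by at most $L\epsilon N/n$, and moves $\hat{\mathbf w}$ by at most $\sqrt{2L\epsilon N/(\lambda n)}$. Since $\|\hat{\mathbf w}-\arg\min r\|\le LBN/(\lambda n)$, both $\Gamma$ and $\sigma$ converge as $\epsilon\to0$.

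Regard the sample as a multiset $\eta$, and write $\mathbf w(\eta)$ for the minimizer in (2), keeping the factor $1/n$ fixed. Let $\theta,\theta'$ be fresh independent examples. The Mecke identity [6, Theorem 4.1] states that for integrable $f$,

$$\mathbb E\sum_{\vartheta\in\eta}f(\vartheta,\eta-\vartheta)=n\,\mathbb Ef(\theta,\eta).\tag{9}$$

Define

$$\mathbf u(\theta,\eta)=s_\theta(\mathbf w(\eta))\,\phi(\theta),\qquad \mathbf Z=\sum_{\vartheta\in\eta}\mathbf u(\vartheta,\eta-\vartheta)-n\,\mathbb E_\theta\mathbf u(\theta,\eta).$$

Then $\mathbb E\mathbf Z=0$. Applying (9), Lemma 6(a), and (9) again,

$$\begin{aligned}\Gamma&=\mathbb E\big[h(\mathbf w(\eta);\theta)-h(\mathbf w(\eta+\theta);\theta)\big]\\&\le L\,\mathbb E\langle\mathbf u(\theta,\eta),\mathbf w(\eta)-\mathbf w(\eta+\theta)\rangle=-\frac Ln\,\mathbb E\langle\mathbf Z,\hat{\mathbf w}-\bar{\mathbf w}\rangle .\end{aligned}\tag{10}$$

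Next expand $\|\mathbf Z\|^2$ and apply (9), twice for the off-diagonal terms:

$$\begin{aligned}\mathbb E\|\mathbf Z\|^2&=n\,\mathbb E\|\phi(\theta)\|^2+n^2\,\mathbb E\big[\langle\mathbf u(\theta,\eta+\theta'),\mathbf u(\theta',\eta+\theta)\rangle\\&\qquad\qquad-2\langle\mathbf u(\theta,\eta),\mathbf u(\theta',\eta+\theta)\rangle+\langle\mathbf u(\theta,\eta),\mathbf u(\theta',\eta)\rangle\big]\\&=n\,\mathbb E\|\phi(\theta)\|^2+n^2\,\mathbb E\big\langle\mathbf u(\theta,\eta+\theta')-\mathbf u(\theta,\eta),\ \mathbf u(\theta',\eta+\theta)-\mathbf u(\theta',\eta)\big\rangle .\end{aligned}$$

By Lemma 6(b), almost surely one of the two vectors in the last inner product is zero. So $\mathbb E\|\mathbf Z\|^2\le nB^2$, and Cauchy–Schwarz in (10) gives $\Gamma\le LB\sigma/\sqrt n$. Substituting in (5) and maximizing over $\sigma$ proves (6).

For equality, take $h(w;\theta)=-LB\theta w$ and $r=\lambda w^2/2$, with $\theta$ uniform on $\pm1$. Then $\hat w=LB\sum_i\theta_i/(\lambda n)$ and $F(w)=\lambda w^2/2$.

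For the SVM, let $\mathbf x$ be uniform on $\{B\mathbf e_1,\dots,B\mathbf e_d\}$, with an independent uniform label. Jensen's inequality gives $F(\mathbf w)-F(0)\ge\frac\lambda2\|\mathbf w\|^2$. If the sampled vectors are distinct and $\lambda n\ge B^2$, then $\hat{\mathbf w}$ has $N$ coordinates of magnitude $B/(\lambda n)$. Letting $d\to\infty$ gives $B^2/(2\lambda n)$. □

*Proof of Corollary 2.* Draw $N\sim\mathrm{Poisson}(m)$ with $m=n-n^{2/3}$. If $N\le n$, solve (2) on the first $N$ examples, with $m$ in place of $n$. Otherwise return $\arg\min r$, whose sub-optimality is at most $G^2/(2\lambda)$. A Chernoff bound gives $\mathbb P(N>n)\le e^{-n^{1/3}/2}$, so the upper bound follows from Theorem 1.

For the lower bound, use the linear loss above with $\mathbb E\theta$ unknown. The sub-optimality of $w$ is $\frac\lambda2(w-LB\,\mathbb E\theta/\lambda)^2$. The minimax squared error for the mean of $n$ i.i.d. signs is $(\sqrt n+1)^{-2}$ [7]. □

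### 4.2 The example

From now on we take $G=1$ and $\lambda=1/n$, so the constant equals the expected sub-optimality. The general case follows by measuring $\mathbf w$ in units of $G/(\lambda n)$ and the objective in units of $G^2/(\lambda n)$.

Fix $a_1,\dots,a_R>0$, and let $\theta$ be uniform on $[D]$, where $D=n^3$. The vector $\mathbf w$ has a coordinate $w_A$ for each $A\subseteq[D]$ with $1\le|A|\le R$. Put $u_A=w_A/a_{|A|}$ and $u_\emptyset=1$, and define

$$K_\theta=\{\mathbf w:\ u_{A\cup\{\theta\}}=u_A\text{ whenever }\theta\notin A,\ |A|<R\},$$

$$h(\mathbf w;\theta)=\operatorname{dist}(\mathbf w,K_\theta),\qquad r(\mathbf w)=\|\mathbf w\|^2/(2n).$$

Since $K_\theta$ is an affine subspace, the loss has the form required in Theorem 3. The equations defining $K_\theta$ involve disjoint sets of coordinates, and only the one with $A=\emptyset$ is inhomogeneous. Hence $\mathcal L(0)=a_1$.

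For a sample of size $k>R$ and $1\le j\le R$, define

$$v_j=\frac1k\binom kja_j^2,\qquad p_j=jv_j,\qquad t_j=\sum_{i=j}^Rv_i,\qquad \frac1{c_j}=\frac1{p_j}+\frac1{(k-j+1)v_{j-1}},\tag{11}$$

omitting the last term when $j=1$. Write $S=\sum_jp_j=\sum_jt_j$.

**Lemma 7.** *If the sample consists of $k$ distinct elements and $\sum_jt_j^2/c_j\le1$, then*

$$F(\hat{\mathbf w})-F(\mathbf w^\star)\ \ge\ \mathcal L(\hat{\mathbf w})-\mathcal L(0)\ \ge\ \Big(1-\frac kD\Big)\Big(\sum_jc_j\Big)^{1/2}-\sqrt{v_1}.$$

*Proof.* Let $T$ be the sample. We claim that $\hat w_A=a_{|A|}\mathbf 1\{A\subseteq T\}$. This point lies in $K_\theta$ for every $\theta\in T$.

For $|A|=j-1$, the equation indexed by $A$ has normal vector

$$\boldsymbol\nu_{A,\theta}=\mathbf e_{A\cup\{\theta\}}/a_j-\mathbf e_A/a_{j-1},$$

with the second term omitted when $j=1$. For fixed $\theta$ these vectors are orthogonal, and (11) gives $\|\boldsymbol\nu_{A,\theta}\|^2=\binom{k-1}{j-1}/c_j$. For $\theta\in T$ let

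$$\mathbf g_\theta=-\sum_{j=1}^R\frac{t_j}{\binom{k-1}{j-1}}\sum_{A\subseteq T\setminus\{\theta\},\ |A|=j-1}\boldsymbol\nu_{A,\theta}.$$

This vector is normal to $K_\theta$, and $\|\mathbf g_\theta\|^2=\sum_jt_j^2/c_j\le1$. It is therefore a subgradient of $h(\cdot;\theta)$ at the claimed point.

Set $t_{R+1}=0$. At a coordinate $A\subseteq T$ of size $j$, the vector $-\sum_{\theta\in T}\mathbf g_\theta$ equals

$$\frac1{a_j}\left(\frac{j\,t_j}{\binom{k-1}{j-1}}-\frac{(k-j)\,t_{j+1}}{\binom{k-1}{j}}\right)=\frac{k\,v_j}{a_j\binom kj}=a_j.$$

Its other coordinates vanish. This is the optimality condition for $n\hat F$, so the claim holds.

If $\theta\notin T$, then $\hat{\mathbf w}$ violates by exactly $1$ each equation with $A\subseteq T$. Thus

$$h(\hat{\mathbf w};\theta)^2=\sum_j\frac{\binom k{j-1}}{\binom{k-1}{j-1}}\,c_j\ge\sum_jc_j.$$

Finally, $F(\mathbf w^\star)\le F(0)=\mathcal L(0)=\sqrt{v_1}$. □

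When $R\ll k$ we have $c_j\approx p_j$, and the aim is to make $p_j\approx t_j$. This holds when $t_j$ is $1/j$ times a slowly varying factor.

**Lemma 8.** *Fix $Q>\pi^2$ and put $\Lambda=\log R$. For all large $R$ there are positive $v_1,\dots,v_R$ such that $t_j/3\le p_j\le2t_j$ for $j<R$, and*

$$\sum_j\frac{t_j^2}{p_j}\le\Big(1+\frac{4Q}{\Lambda^2}\Big)S,\qquad v_1+p_R=O(\Lambda^{-9/2})\,S.$$

*Proof.* Let $f(x)=\sin^2(\pi x)/(\epsilon+\sin\pi x)$ on $[0,1]$. By dominated convergence, $\int f'^2/\int f^2\to\pi^2$ as $\epsilon\to0$. Fix $\epsilon>0$ for which this ratio is below $Q$. Then $f(x)=O(x^2)$ and $|f'|=O(\sqrt f)$. Put

$$\tau=\Lambda^{-7/4},\qquad q_j=\big(f(\log j/\Lambda)+\tau\big)^2,\qquad t_j=q_j/j,\qquad v_j=t_j-t_{j+1},$$

with $t_{R+1}=0$. Comparison with an integral gives $S=\Lambda(\int f^2+o(1))$. Also $v_1\le\tau^2$ and $p_R=\tau^2$, which proves the last assertion.

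Since $|f'|/(f+\tau)=O(\Lambda^{7/8})$, the numbers $d_j=j(1-q_{j+1}/q_j)$ are $O(\Lambda^{-1/8})$, uniformly over $j<R$. For these $j$,

$$p_j=t_j\,\frac{j(1+d_j)}{j+1},\qquad \frac{(t_j-p_j)^2}{p_j}\le(1+o(1))\,t_j\Big(d_j-\frac1j\Big)^2.$$

The first formula gives positivity and the bounds on $p_j/t_j$.

Apply Cauchy–Schwarz to $f'$ on each interval $[\log j/\Lambda,\log(j+1)/\Lambda]$, whose length is at most $1/(j\Lambda)$. This gives

$$\sum_{j<R}t_jd_j^2=(4+o(1))\sum_{j<R}j\big(\sqrt{q_j}-\sqrt{q_{j+1}}\big)^2\le\frac{4+o(1)}\Lambda\int f'^2.$$

Moreover, $\sum_jt_j/j^2=O(\Lambda^{-7/2})$ and $(t_R-p_R)^2/p_R\le\tau^2$. By Minkowski's inequality,

$$\sum_j\frac{t_j^2}{p_j}-S=\sum_j\frac{(t_j-p_j)^2}{p_j}\le\frac{4+o(1)}\Lambda\int f'^2.$$

Divide by $S$. □

*Proof of the lower bounds in Theorem 3.* For a fixed-size sample take $k=n$ and $R=\lfloor n/\log^3n\rfloor$, so that $\Lambda\sim\log n$. Take the $v_j$ from Lemma 8. For $2\le j\le R$ we have $p_{j-1}\ge t_{j-1}/3\ge t_j/3$, and hence

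$$0\le\frac1{c_j}-\frac1{p_j}\le\frac{3R}{(n-R)\,t_j}=\frac{O(\Lambda^{-3})}{t_j}.$$

Together with $p_j\le2t_j$ for $j<R$ and the bound on $p_R$, this gives

$$S\le\sum_j\frac{t_j^2}{c_j}\le\Big(1+\frac{4Q+o(1)}{\Lambda^2}\Big)S,\qquad \sum_jc_j\ge\big(1-o(\Lambda^{-2})\big)S.$$

All these quantities are homogeneous of degree one in $(v_j)$. Rescale so that $\sum_jt_j^2/c_j=1$, and define $a_j$ by (11). Then $1-(4Q+o(1))/\Lambda^2\le S\le1$ and $\sqrt{v_1}=o(\Lambda^{-2})$.

The examples are distinct with probability at least $1-1/n$. By Lemma 7 the constant is at least $1-(2Q+o(1))/\log^2n$. Now let $Q\downarrow\pi^2$.

For a Poisson sample, first fix a large $R$. Rescale the sequence of Lemma 8 so that $\sum_jt_j^2/p_j=1-1/\log R$, and define $a_j$ by (11) with $k=n$. With probability tending to one, the examples are distinct and $|N-n|\le n^{2/3}$. On this event the quantities $t_j$ and $c_j$ computed with $k=N$ converge uniformly to the chosen $t_j$ and $p_j$. Lemma 7 therefore applies for large $n$.

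Off this event we still have $\mathcal L(\hat{\mathbf w})-\mathcal L(0)\ge-\sqrt{v_1}$. So both the constant and $\mathbb E\mathcal L(\hat{\mathbf w})-\mathcal L(0)$ have lower limit at least $\sqrt S-\sqrt{v_1}$. This tends to $1$ as $R\to\infty$. □

### 4.3 Optimality of the example

For a Poisson sample, adding one example moves the minimizer by at most $G/(\lambda n)=1$. The first line of (10), which holds for any loss, gives $\Gamma\le1$. By (5) the constant is at most $1$.

Now consider any problem with a fixed-size sample. The minimizer is a bounded symmetric function of the sample, so it has an orthogonal Hoeffding decomposition [8]

$$\hat{\mathbf w}=\sum_{A\subseteq[n]}\boldsymbol\psi_A.$$

Here $\boldsymbol\psi_A$ is a symmetric kernel, depending only on $|A|$, evaluated at $(\theta_i)_{i\in A}$. It has mean zero in each argument. In this subsection and the next, let

$$v_j=\frac1n\sum_{|A|=j}\mathbb E\|\boldsymbol\psi_A\|^2,\qquad V=\sum_{j=1}^nv_j=\frac{\sigma^2}n,\qquad S=\sum_{j=1}^njv_j.$$

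**Lemma 9.** $\Gamma\le\sqrt{(1+1/n)S}$.

*Proof.* Let $\hat{\mathbf w}^{(i)}$ be the minimizer after replacing $\theta_i$ by a fresh example $\theta_0$, and let $\tilde{\mathbf w}=\frac1n\sum_i\hat{\mathbf w}^{(i)}$. By convexity and exchangeability, $\mathbb Eh(\tilde{\mathbf w};\theta_0)\le\mathbb E\hat{\mathcal L}(\hat{\mathbf w})$. Hence $\Gamma\le\mathbb E\|\hat{\mathbf w}-\tilde{\mathbf w}\|$.

In $\hat{\mathbf w}-\tilde{\mathbf w}$, a kernel of order $j$ has coefficient $j/n$ if it omits $\theta_0$, and $-(n-j+1)/n$ if it involves $\theta_0$. The squares of these coefficients sum to

$$\binom nj\frac{j^2}{n^2}+\binom n{j-1}\frac{(n-j+1)^2}{n^2}=\binom nj\frac{j(n+1)}{n^2}.$$

By orthogonality, $\mathbb E\|\hat{\mathbf w}-\tilde{\mathbf w}\|^2=(1+1/n)S$. □

Ordinary stability compares samples that differ in one example. The next lemma compares samples with every amount of overlap.

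**Lemma 10.** *Let $\mu$ be a finite positive measure on $[0,1]$. Put $m_j=\int\rho^j\,d\mu(\rho)$ and $M_j=m_0+\dots+m_{j-1}$. Then*

$$\sum_{j=1}^n\big(2M_j-j\,m_{j-1}^2\big)v_j\le1.$$

*In particular, the unit mass at $1$ gives $S\le1$.*

*Proof.* Choose subgradients $\mathbf g_i\in\partial h(\hat{\mathbf w};\theta_i)$, measurably in the sample, such that $-\frac1n\sum_i\mathbf g_i\in\partial r(\hat{\mathbf w})$. Then $\|\mathbf g_i\|\le1$.

Fix $\rho\in(0,1)$. Put each index in a set $I$ independently with probability $1-\rho$, and redraw the examples indexed by $I$. Primes refer to the new sample. Strong monotonicity of $\partial r$, and monotonicity of $\partial h(\cdot;\theta_i)$ for $i\notin I$, give

$$\|\hat{\mathbf w}-\hat{\mathbf w}'\|^2\le\sum_{i\in I}\langle\mathbf g_i-\mathbf g_i',\hat{\mathbf w}'-\hat{\mathbf w}\rangle.$$

The two samples are exchangeable given $I$, so

$$n\sum_j(1-\rho^j)v_j=\tfrac12\mathbb E\|\hat{\mathbf w}-\hat{\mathbf w}'\|^2\le(1-\rho)\sum_i\mathbb E\big[\langle\mathbf g_i,\hat{\mathbf w}'-\hat{\mathbf w}\rangle\mid i\in I\big].$$

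Convexity and exchangeability also give

$$\mathbb E\big[\langle\mathbf g_i,\hat{\mathbf w}'-\hat{\mathbf w}\rangle\mid i\notin I\big]\le\mathbb E\big[h(\hat{\mathbf w}';\theta_i)-h(\hat{\mathbf w};\theta_i)\mid i\notin I\big]=0.$$

We may therefore subtract this nonpositive quantity from the $i$th summand above. Given the original sample, the conditional mean of $\hat{\mathbf w}'$ on $\{i\notin I\}$ minus its conditional mean on $\{i\in I\}$ is $\sum_{A\ni i}\rho^{|A|-1}\boldsymbol\psi_A$. Dividing by $1-\rho$, we obtain

$$n\sum_j(1+\rho+\dots+\rho^{j-1})v_j\le-\sum_i\mathbb E\Big\langle\mathbf g_i,\sum_{A\ni i}\rho^{|A|-1}\boldsymbol\psi_A\Big\rangle.$$

By continuity this holds for all $\rho\in[0,1]$. Integrate against $\mu$, and then apply Cauchy–Schwarz and orthogonality:

$$\sum_jM_jv_j\le\Big(\sum_jj\,m_{j-1}^2v_j\Big)^{1/2}.$$

The lemma follows from $2\sqrt x-x\le1$. □

*Proof of the fixed-size upper bound in Theorem 3.* By (5), Lemma 9 and the AM–GM inequality, the constant is at most

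$$\sqrt{(1+1/n)S}-\frac V2\le\frac12+\frac1{2n}+\frac12\sum_j(j-1)v_j.\tag{12}$$

It remains to choose $\mu$. Fix $0<b<\pi$ and $\epsilon>0$ with $b(1+2\epsilon)<\pi$. Put $\Lambda=\log n$ and $\beta=b/\Lambda$. On $J=[-\epsilon\Lambda,(1+\epsilon)\Lambda]$ define

$$\gamma(x)=-2\beta\tan\big(\beta(x-\Lambda/2)\big).$$

This function is decreasing and satisfies $2|\gamma'|-\gamma^2=4\beta^2$. Uniformly on $J$, we have $\gamma=O(\Lambda^{-1})$, $\gamma'=O(\Lambda^{-2})$ and $\gamma''=O(\Lambda^{-3})$.

Let $\mu$ consist of an atom of mass $1+\gamma((1+\epsilon)\Lambda)$ at $1$, together with the image of $|\gamma'(x)|\,dx$ on $J$ under $x\mapsto\exp(-e^{-x})$. It is positive for large $n$. Its moment of real order $s\ge0$ is

$$m(s)=1+\gamma((1+\epsilon)\Lambda)+\int_J|\gamma'(x)|\exp(-se^{-x})\,dx.$$

The following estimates are uniform over $1\le j\le n$. Since $\exp(-e^{-x})-\mathbf 1\{x>0\}$ is integrable on $\mathbb R$,

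$$m(j)=1+\gamma(\log j)+O(\Lambda^{-2}).$$

Define $\kappa(x)=(1-e^{-z})/z-e^{-z}$, where $z=e^{-x}$. Then $0\le\kappa(x)\le e^{-|x|}$. Also $\int_{\mathbb R}\kappa=1$, because $\kappa$ is the $x$-derivative of $(1-e^{-z})/z$. Writing $\bar m(j)=\frac1j\int_0^jm(s)\,ds$, we get

$$\bar m(j)-m(j)=\int_J|\gamma'(x)|\,\kappa(x-\log j)\,dx=|\gamma'(\log j)|+O(\Lambda^{-3}).$$

Combining the two estimates,

$$2\bar m(j)-m(j)^2=1+2\big(\bar m(j)-m(j)\big)-\big(m(j)-1\big)^2\ge1+\delta,$$

where $\delta=4\beta^2-O(\Lambda^{-3})$ does not depend on $j$.

Since $m$ is decreasing, $M_j\ge j\bar m(j)$. Since $\rho^{j-1}(1-\rho)\le1/j$ and $\mu([0,1))=O(1/\Lambda)$, we also have $m(j-1)^2-m(j)^2=O(1/(j\Lambda))$. So for large $n$,

$$2M_j-j\,m_{j-1}^2\ge j(1+\delta)-O(1/\Lambda)\ge(j-1)(1+\delta).$$

Lemma 10 now gives $\sum_j(j-1)v_j\le1/(1+\delta)$. By (12) the constant is at most $1-(2b^2+o(1))/\log^2n$. Let $b\uparrow\pi$. □

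### 4.4 Linear prediction with a fixed-size sample

*Proof of Proposition 4.* The linear loss of Section 4.1 gives the lower bound. For the upper bound normalize $L=B=1$.

We compare balanced and independent signs, as in [9]. Draw $\varepsilon$ uniformly from $\{\pm1\}^{2n}$. Obtain $\zeta$ by flipping a uniformly chosen set of $|\sum_i\varepsilon_i|/2$ majority signs. By symmetry, $\zeta$ is uniform among balanced sign vectors, and $\mathbb E[\varepsilon\mid\zeta]=\alpha\zeta$, where

$$\alpha=1-\frac{\mathbb E|\sum_i\varepsilon_i|}{2n}\ge1-\frac1{\sqrt{2n}}.$$

Put $H_i(\mathbf v)=h(\bar{\mathbf w}+\mathbf v;\theta_i)-h(\bar{\mathbf w};\theta_i)$ for $i\le2n$. For any $\omega>0$, a ghost sample and Jensen's inequality give

$$\begin{aligned}\Gamma-\frac\omega2\sigma^2&\le\mathbb E\sup_{\mathbf v}\Big[\frac1n\sum_i\zeta_iH_i(\mathbf v)-\frac\omega2\|\mathbf v\|^2\Big]\\&\le\mathbb E\sup_{\mathbf v}\Big[\frac1{\alpha n}\sum_i\varepsilon_iH_i(\mathbf v)-\frac\omega2\|\mathbf v\|^2\Big].\end{aligned}$$

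The contraction inequality with an offset [10, Theorem 7] says that the last expectation cannot decrease if each $H_i$ is replaced by a function whose increments are at least as large in absolute value. Replacing $H_i$ by $\langle\cdot,\phi(\theta_i)\rangle$ bounds it by $1/(\omega\alpha^2n)$. Optimizing $\omega$ gives $\Gamma\le\sqrt{2V}/\alpha$.

By (5) we have $\Gamma\ge0$, and the constant is at most $\Gamma-V/2\le\Gamma-\alpha^2\Gamma^2/4$. This expression is increasing on $[0,2]$, and Lemmas 9 and 10 give $\Gamma\le\sqrt{1+1/n}$. It is therefore at most $3/4+O(n^{-1/2})$. □

## 5 Comparison with Previous Guarantees

The theorem of [1] holds with high probability, for all approximate minimizers, in any norm, and requires strong convexity only of $F$. Our results have a narrower scope: they concern expectations, exact minimizers, Hilbert norms and convex losses.

Within that scope, the best earlier constants we know come from stability and leave-one-out analysis (Bousquet and Elisseeff [2], Zhang [3]). Shalev-Shwartz *et al* [4] used stability to obtain the $1/n$ rate without linear structure. Theorem 3 shows that no argument using only convexity and Lipschitz continuity in $\mathbf w$ can give a limiting constant below $1$. Theorem 1 passes this barrier by using scalar predictions. Later work by Klochkov and Zhivotovskiy [11] and by Nguyen-Cung and Nguyen [12] concerns the logarithmic factors in high-probability bounds.

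Distances to random affine subspaces were used in [4] to show that uniform convergence can fail. Burla and Livni [13] give problems on which all empirical minimizers fail when the strong convexity parameter is very small. In our example the $1/(\lambda n)$ guarantee holds, and the subspaces are coupled so that its constant is reached.

Several ingredients have precedents. The formula for $\mathbb E\|\mathbf Z\|^2$ is the classical variance identity for the Kabanov–Skorohod integral. Last and Molchanov [14] study hull estimators for which its second term also vanishes. Our contribution there is Lemma 6, which produces this cancellation for convex linear prediction. Adding convexity inequalities with optimized multipliers, as in Lemma 10, is in the spirit of the performance estimation method of Drori and Teboulle [15]. A relative correction of $2\pi^2/\log^2n$ also occurs in de Bruijn's analysis of the finite Carleman inequality [16], and sine and tangent profiles are standard in such problems.

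## 6 Summary

For convex linear prediction in Hilbert space with a Poisson sample, the expected fast rate improves to $L^2B^2/(2\lambda n)$ and no further. With vector predictions the worst-case constant is asymptotically twice as large, and for fixed-size samples we also determined its second-order term. Linear structure thus benefits the exact minimizer, although the order of its rate is unaffected.

Two questions remain open. The first is whether the constant in Proposition 4 tends to $1/2$, so that the random discarding in Corollary 2 is unnecessary. The second is whether Theorem 1 extends to the non-Euclidean norms covered by [1].
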